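# Negative Degrees of Freedom: Sharp conditions for when model search is optimistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model chosen on the training data is expected to look better on that data than it really is. Tibshirani and Rosset (2019) asked whether this always holds for estimators tuned by Stein's unbiased risk estimate (SURE). We show that it does not, and we determine where it fails. Much as in Generalized Integrated Gradients (Merrill et al., 2019), we credit each jump of the fit along the normal of the wall where it occurs. Tuning between ridge fits from two positive definite kernels is optimistic for all penalties if and only if the kernel matrices commute. Forward stepwise regression with $k$ steps spends at least $k$ degrees of freedom when the coherence of the design is at most $1/(2k-1)$, and this threshold is sharp. Regression trees are always optimistic with one feature, but not with two. In every failing case the degrees of freedom are unbounded below, so expected training error can exceed expected test error.

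## 1 Introduction

Most learning procedures search before they fit. They choose a penalty, a set of variables or a sequence of splits, and then estimate coefficients on the same data. The search is understood to have a cost: an error estimate that counts only the fitted coefficients should be too low. Practitioners rely on this when they treat such an estimate as a lower bound on the true error.

Two papers made this cost precise. Tibshirani (2015) defined the *search degrees of freedom* of a variable selection method. Tibshirani and Rosset (2019) defined the *excess optimism* of an estimator tuned by SURE. They proved that it is nonnegative for shrinkage, subset regression and soft-thresholding, and left open whether it is always nonnegative. To our knowledge, the sign has also not been determined for forward stepwise regression or regression trees on general designs.

These procedures are discontinuous functions of the response. Merrill et al. (2019) explain discontinuous models by following a straight line through the input space, integrating the gradient between discontinuities, and crediting each jump along the normal of the boundary that was crossed. We apply a similar accounting to the learning procedure, with the response vector as input and the fitted values as output. The gradient then counts the fitted coefficients, and the jumps make up the cost of search.

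In this paper, we compute the credit of a single jump for four standard procedures. This answers the question of Tibshirani and Rosset in the negative, and it gives a sharp condition for the sign in each of the four cases.

## 2 Background

### 2.1 Optimism and the cost of search

The design is fixed throughout. The response is $Y=\theta+\sigma Z$, with $\theta\in\mathbb R^n$, $\sigma>0$ and $Z\sim N(0,I)$.

**Definition 1** (Degrees of freedom). The degrees of freedom of a fit $f:\mathbb R^n\to\mathbb R^n$ are
$$\mathrm{df}(\theta,\sigma)=\sigma^{-1}\,\mathbb E\langle Z,f(Y)\rangle .$$

If $Y'$ is an independent copy of $Y$, then
$$\mathbb E\|Y'-f(Y)\|^2-\mathbb E\|Y-f(Y)\|^2=2\sigma^2\,\mathrm{df}$$
(Efron, 1986). A fixed linear smoother $f(y)=Hy$ has $\mathrm{df}=\operatorname{tr}H$.

**Definition 2** (Search cost). Let $f(y)=H_{s(y)}y$, where $\{H_s\}$ is a bounded family of matrices and $s$ is a measurable choice, which may depend on $\sigma$. The *search cost* is
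$$\Gamma(\theta,\sigma)=\mathrm{df}(\theta,\sigma)-\mathbb E\operatorname{tr}H_{s(Y)} .$$

When the $H_s$ project onto sets of variables, $\Gamma$ is the search degrees of freedom. When $s$ minimizes SURE, $2\sigma^2\Gamma$ is the excess optimism.

### 2.2 Earlier results on the sign

Stein's lemma (Stein, 1981) does not apply to discontinuous fits. Tibshirani (2015) added the missing jump terms along coordinate lines. Mikkelsen and Hansen (2018) wrote them as a surface integral, and our Lemma 6 is a version of their formula.

The sign is known to be nonnegative when the search is a global least squares search over subspaces. See Hansen and Sokol (2014), Mikkelsen and Hansen (2018), and Tibshirani and Rosset (2019).

Degrees of freedom are also known to behave badly in other ways. They need not decrease with regularization (Kaufman and Rosset, 2014), and they can be arbitrarily large near a tie between models (Janson et al., 2015). We use ties as well, but to produce the opposite sign.

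## 3 Some difficult search problems

First, consider *tuning by SURE*. Given a family of linear smoothers, we choose $s(y)$ to minimize
$$\|y-H_sy\|^2+2\sigma^2\operatorname{tr}H_s .$$
The main example is kernel ridge regression, where $H=K(K+\lambda I)^{-1}$.

Next, consider procedures that build a model one direction at a time.

**Definition 3** (Greedy search). A greedy search maintains a subspace, the current model. At each step, the earlier choices determine a finite list of nonzero *candidates* orthogonal to the current model. The search adds the candidate $x$ that maximizes $|\langle x,y\rangle|$, breaking ties in a fixed order. The choices made also determine when it stops. The fit is the projection $P_Ly$ onto the final model $L$.

Let the design $X$ have unit columns $x_1,\dots,x_p$. Its *coherence* is $\max_{i\ne j}|\langle x_i,x_j\rangle|$. Write $P_S$ for the projection onto the columns in $S$, and let $S$ be the current active set. Three greedy searches concern us.

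- *Orthogonal matching pursuit* (OMP) has the candidates $(I-P_S)x_j$ for $j\notin S$.
- *Forward stepwise regression* has the same candidates, scaled to unit length.
- *CART* (Breiman et al., 1984) starts from the constants. A split of a leaf gives as candidate the unit vector that is supported on the leaf, constant on each child, and sums to zero. A split is allowed if it separates distinct values of a feature and respects a fixed minimum leaf size. The tree is grown either to a fixed depth, one leaf at a time, or best-first to a fixed number of leaves.

Finally, consider the *refitted lasso*. It minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$ for a fixed $\lambda>0$, and returns $P_Ay$, where $A$ is the support of the solution. Its search cost is what Tibshirani (2015) calls the search degrees of freedom of the lasso.

## 4 Intuitive description of the method

Each procedure divides the space of responses into cells, and is linear on each cell. When $y$ crosses a wall, the fit jumps. The credit of that jump is its component along the direction of crossing. It is positive if the fit moves with the data and negative if it moves against the data.

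In a best subset search, the wall between two models is a level set of $\|P_+y\|^2-\|P_-y\|^2$. Its normal is parallel to the jump $(P_+-P_-)y$, so the credit is positive.

In a greedy search, the wall is set by one early comparison, but the jump reflects everything that happens afterward. Suppose $x_+$ and $x_-$ are tied. A little noise in favor of $x_+$ makes the search select it. The model grown from $x_-$ may nevertheless predict more of the $x_+$ contrast than the data contain. If this overshoot is large enough, noise in favor of $x_+$ lowers the fitted $x_+$ contrast, and the credit is negative.

Tuning has a similar mismatch. The wall depends on the squares of the residual operators, while the jump depends on the operators themselves. The two are aligned when the operators commute, and need not be otherwise.

## 5 The sign of the search cost

**Definition 4** (Optimistic and pessimistic procedures). A procedure is *optimistic* if $\Gamma(\theta,\sigma)\ge0$ for all $\theta$ and $\sigma$. It is *pessimistic at $\theta$* if $\sigma\,\mathrm{df}(\theta,\sigma)$ has a strictly negative limit as $\sigma\to0$.

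In the second case both $\mathrm{df}$ and $\Gamma$ tend to $-\infty$. For SURE tuning and greedy search we have $\mathrm{df}(t\theta,\sigma)=\mathrm{df}(\theta,\sigma/t)$, so the same happens at a fixed noise level as the signal grows.

**Theorem 5** (The sign of the search cost).

**(a)** SURE tuning over any family of commuting symmetric smoothers with eigenvalues in $[0,1]$ is optimistic. If $K_1$ and $K_2$ are positive definite and do not commute, there are $\lambda_1,\lambda_2>0$ such that SURE tuning between the two smoothers $K_i(K_i+\lambda_iI)^{-1}$ is pessimistic at some $\theta$.

**(b)** Let $2\le k\le p$. On every design with coherence at most $1/(2k-1)$, forward stepwise regression and OMP with $k$ steps are optimistic, so $\mathrm{df}\ge k$. For every $\mu>1/(2k-1)$, there is a design with $2k$ columns and coherence at most $\mu$ on which both are pessimistic at some $\theta$.

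**(c)** On every design with one feature, CART is optimistic, so $\mathrm{df}$ is at least the expected number of leaves. On a $2\times3$ grid with two features, CART of depth two is pessimistic at some $\theta$.

**(d)** Let $X$ have full column rank. The refitted lasso is optimistic if $\|X_A^+x_j\|_1\le1$ for all $A$ and all $j\notin A$, where $X_A^+$ is the pseudoinverse. Otherwise it is pessimistic at some $\theta$.

The proof has four parts.

1. We reduce the sign of $\Gamma$ to the credit of a single wall (Lemmas 6 and 7).
2. We treat SURE tuning (Propositions 8–10).
3. We compute the credit of a tie in any greedy search (Lemma 11), and apply it to regression and to trees (Propositions 13–16).
4. We compute the credit of a lasso wall (Proposition 17).

### 5.1 Reducing to a single wall

Call a procedure *piecewise linear* if its family of matrices is finite and $s$ is constant on each component of $\mathbb R^n\setminus V$, where $V$ is the zero set of a nonzero square-free polynomial $q$. A point of $V$ is *regular* if $\nabla q\neq0$ there. The other points of $V$ form a set of dimension at most $n-2$.

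At a regular point $y$, let $\nu$ be a unit normal. Let $H_+$ be the matrix used on the side to which $\nu$ points, and $H_-$ the matrix used on the other side. The *credit* of the wall at $y$ is
$$c(y)=\langle (H_+-H_-)y,\ \nu\rangle .\tag{1}$$
It does not depend on the orientation of $\nu$.

**Lemma 6** (The search cost is the total credit). Let $\varphi$ be the density of $Y$. For a piecewise linear procedure,
$$\Gamma(\theta,\sigma)=\int_V c(y)\,\varphi(y)\,d\mathcal H^{n-1}(y).$$

*Proof.* Fix a coordinate $i$. Almost every line parallel to $e_i$ misses the non-regular points of $V$. By Sard's theorem, almost every such line also crosses $V$ transversally, and so meets it in at most $\deg q$ points.

Between crossings, $f_i$ is affine with slope $(H_s)_{ii}$. Integration by parts along the line gives
$$\int\frac{y_i-\theta_i}{\sigma^2}f_i\,\varphi\,dy_i=\int (H_{s})_{ii}\,\varphi\,dy_i+\sum_{\text{crossings}}\operatorname{sign}(\nu_i)\,\big((H_+-H_-)y\big)_i\,\varphi(y).$$

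Now integrate over the other coordinates. The projection of $V$ along $e_i$ has Jacobian $|\nu_i|$, so the last term becomes
$$\int_V\nu_i\big((H_+-H_-)y\big)_i\,\varphi\,d\mathcal H^{n-1}.$$
This converges absolutely because the number of crossings is bounded. Summing over $i$ proves the lemma. ∎

Thus a procedure whose walls all have nonnegative credit is optimistic. In the other direction, one negative wall is enough to make it pessimistic.

**Lemma 7** (Isolating a wall). Fix $\theta$, a unit vector $\nu$ and two matrices $H_\pm$. Suppose that for almost every $z$, and all sufficiently small $\sigma$ depending on $z$, the procedure at $\theta+\sigma z$ uses $H_+$ if $\langle\nu,z\rangle>0$ and $H_-$ otherwise. Then
$$\lim_{\sigma\to0}\sigma\,\mathrm{df}(\theta,\sigma)=\frac{\langle(H_+-H_-)\theta,\nu\rangle}{\sqrt{2\pi}} .$$

*Proof.* We have $\sigma\,\mathrm{df}=\mathbb E\langle Z,H_{s(Y)}\theta\rangle+\sigma\,\mathbb E\langle Z,H_{s(Y)}Z\rangle$. The second term is $O(\sigma)$. To the first, apply dominated convergence and the identity $\mathbb E[Z\,\mathbf 1\{\pm\langle\nu,Z\rangle>0\}]=\pm\nu/\sqrt{2\pi}$. ∎

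The same decomposition shows that $|\mathrm{df}|$ never grows faster than $1/\sigma$. A pessimistic procedure therefore attains the worst possible order.

### 5.2 Tuning by SURE

We start with the positive half of part (a). The family may be infinite, so we work directly along lines.

**Proposition 8.** SURE tuning over commuting symmetric smoothers with eigenvalues in $[0,1]$ is optimistic.

*Proof.* Rotate to a common eigenbasis, so that $H_s=\operatorname{diag}(h_1(s),\dots,h_n(s))$. Fix $i$ and all coordinates of $y$ except $y_i=t$. Let $g(t)=h_i(s(y))$.

The criterion equals $(1-h_i(s))^2t^2$ plus terms that do not involve $t$. Adding the optimality inequalities at $t$ and $t'$ gives
$$\big[(1-g(t'))^2-(1-g(t))^2\big]\,(t'^2-t^2)\le0 .$$
Since $0\le g\le1$, the function $g$ is nondecreasing on $(0,\infty)$ and nonincreasing on $(-\infty,0)$.

Let $\varphi_i$ be the density of $Y_i$. The contribution of this line to $\Gamma$ is
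$$\int\Big(\frac{t(t-\theta_i)}{\sigma^2}-1\Big)g(t)\varphi_i(t)\,dt=-\int g\,d(t\varphi_i)=\int t\,\varphi_i(t)\,dg(t)\ \ge0 .$$
Average over the other coordinates and sum over $i$. ∎

This covers ridge regression and smoothing splines tuned over their whole paths, and principal component regression.

For two arbitrary smoothers, write
$$R_i=I-H_i,\qquad D=R_1-R_2,\qquad M=R_1^\top R_1-R_2^\top R_2 .$$

**Proposition 9** (A negative tuning wall). Suppose $\langle\theta,M\theta\rangle=0$ and $\langle D\theta,M\theta\rangle<0$. Then SURE tuning between $H_1$ and $H_2$ is pessimistic at $\theta$. This remains true after adding finitely many smoothers whose residuals at $\theta$ have strictly larger norm.

*Proof.* The hypothesis gives $M\theta\ne0$. At $y=\theta+\sigma z$, the criterion of $H_1$ minus that of $H_2$ is $2\sigma\langle M\theta,z\rangle+O(\sigma^2)$. The added smoothers are not selected for small $\sigma$. So Lemma 7 applies with $H_+=H_2$, $H_-=H_1$ and $\nu=M\theta/\|M\theta\|$. The jump is $(H_2-H_1)\theta=D\theta$. ∎

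**Proposition 10.** If $K_1$ and $K_2$ are positive definite and do not commute, then some $\lambda_1,\lambda_2>0$ and some $\theta$ satisfy the hypothesis of Proposition 9.

*Proof.* We find a response at which the two fits agree, and then perturb it.

*Choosing the ratio of the penalties.* The matrix $K_1^{-1}K_2$ is diagonalizable with positive eigenvalues. Hence $\mathbb R^n$ is the sum of the spaces $E_\rho=\{w:K_2w=\rho K_1w\}$ with $\rho>0$. If every $E_\rho$ were invariant under $K_2$, then for $w\in E_\rho$ we would have
$$K_1K_2w=\rho^{-1}K_2^2w=K_2K_1w ,$$
and the matrices would commute. So we may fix $\rho$ such that $E=E_\rho$ is not invariant under $K_2$.

*Choosing their size.* For $t>0$, take $\lambda_1=1/(\rho t)$ and $\lambda_2=1/t$. Then
$$R_1=(I+\rho tK_1)^{-1},\qquad R_2=(I+tK_2)^{-1},\qquad \ker D=(I+tK_2)E .$$
Let $\Pi$ be the orthogonal projection onto $\ker D$. As $t\to0$, $R_2$ tends to $I$ and $\Pi$ tends to the projection onto $E$. Since $K_2$ is positive definite, we may fix $t$ so small that
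$$\langle\Pi w,\ R_2K_2w\rangle>0\qquad\text{for all nonzero }w\in E.\tag{2}$$

The space $E$ is not invariant under $R_2$, since otherwise it would be invariant under $R_2^{-1}$ and hence under $K_2$. Choose $w\in E$ with $R_2w\notin E$. This says that $Dw\ne0$. Put $y_0=(I+tK_2)w$. Then
$$R_1y_0=R_2y_0=w,\qquad Dy_0=0,\qquad My_0=Dw .$$

*Perturbing.* Keep $R_1$ fixed, and let $y$ and the parameter $t$ in $R_2$ vary. Put $u=Dy$ and
$$F=\langle y,My\rangle=\langle u,(R_1+R_2)y\rangle,\qquad G=\langle u,My\rangle .$$
At the base point $u=0$, so $F=G=0$. The differentials there are
$$dF=2\langle du,w\rangle,\qquad dG=\langle du,Dw\rangle,\qquad du=D\,dy+R_2K_2w\,dt .$$

We claim that $dF$ and $dG$ are linearly independent. First, $dF\ne0$ because $Dw\ne0$ and $D$ is symmetric. Suppose that $dG=\frac\kappa2dF$. Then $v=Dw-\kappa w$ is orthogonal to every $du$, which means that
$$Dv=0,\qquad\langle v,R_2K_2w\rangle=0 .$$
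If $\kappa=0$, then $D^2w=0$, which contradicts $Dw\neq0$. If $\kappa\ne0$, then $v=\Pi v=-\kappa\Pi w$, which contradicts (2). This proves the claim.

The map $(F,G)$ is therefore open near the base point. At some nearby point $(\theta,t)$ it has $F=0$ and $G<0$. ∎

If $K_1$ and $K_2$ do commute, then so do all their ridge smoothers, and Proposition 8 applies. So commutation is both necessary and sufficient.

### 5.3 Credit for a tie in a greedy search

A greedy search is piecewise linear. Take $V$ to be the union of the hyperplanes $x^\perp$ and $(x\pm x')^\perp$, over all candidates $x,x'$ at all possible steps, omitting zero normals. A regular point lies on exactly one of these hyperplanes.

**Lemma 11** (The credit of a tie). Let $y$ be a regular point at which the final models $L_+$ and $L_-$ on the two sides differ. Then there is a step, reached with the same history on both sides, with candidates $x_+\in L_+$ and $x_-\in L_-$ such that, after changes of sign,
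$$\langle x_+,y\rangle=\langle x_-,y\rangle=h .$$
Here $h$ is the largest value of $|\langle x,y\rangle|$ over the candidates at that step. Moreover,
$$c(y)=\frac{\big(h-\langle x_-,P_{L_+}y\rangle\big)+\big(h-\langle x_+,P_{L_-}y\rangle\big)}{\|x_+-x_-\|}.\tag{3}$$

*Proof.* Consider the first step at which the two runs differ, and let $x_\pm$ be the candidates they select. These are not parallel, since parallel candidates are ranked in the same way everywhere off $V$.

By continuity, both attain the maximum $h$ at $y$. We have $h>0$, since otherwise $y$ would lie on two of the hyperplanes. Change signs so that both inner products equal $h$.

The wall through $y$ is then $(x_+-x_-)^\perp$, and $\nu=(x_+-x_-)/\|x_+-x_-\|$. Since $x_\pm\in L_\pm$, we have $\langle x_\pm,P_{L_\pm}y\rangle=h$. Substituting into (1) gives (3). ∎

The last calculation uses only $x_\pm\in L_\pm$ and $\langle x_\pm,y\rangle=h$. So (3) also evaluates the numerator in Lemma 7 at non-regular points.

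Lemmas 6 and 11 give a sufficient condition for optimism.

**Corollary 12** (No overshoot). Suppose that at every step, every candidate $x$ and every final model $L$ reachable from that step satisfy
$$|\langle x,P_Ly\rangle|\le\max_{x'}|\langle x',y\rangle|\qquad\text{for all }y,\tag{4}$$
where the maximum is over the candidates at that step. Then the search is optimistic.

### 5.4 Forward stepwise regression and matching pursuit

We use a standard bound from sparse recovery (Tropp, 2004). Suppose $m+1$ unit vectors have coherence at most $\mu\le1/(2m-1)$. Let $\alpha$ be the coefficients of the projection of one of them onto the other $m$. The normal equations give $\|\alpha\|_1\le m\mu+(m-1)\mu\|\alpha\|_1$, so
$$\|\alpha\|_1\le\frac{m\mu}{1-(m-1)\mu}\le1 .\tag{5}$$

**Proposition 13.** If the coherence is at most $1/(2k-1)$, both $k$-step procedures satisfy (4).

*Proof.* Let $S$ be the current active set, with $|S|=l<k$. Let $A\supset S$ be the final active set, and let $\tilde x_j$ denote the current candidates. It is enough to show, for each $b\notin S$, that
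$$P_A\tilde x_b=\sum_{j\in A\setminus S}\alpha_j\tilde x_j\qquad\text{with }\|\alpha\|_1\le1 ,$$
because $\langle\tilde x_b,P_Ay\rangle=\langle P_A\tilde x_b,y\rangle$. This is immediate if $b\in A$, so let $b\notin A$.

For OMP, apply (5) with $m=k$ to the expansion of $P_Ax_b$ in the columns of $A$. Then multiply by $I-P_S$, which commutes with $P_A$.

For forward stepwise regression, let $\mu_l$ be the coherence of the candidates after $l$ steps. The formula for a partial correlation gives
$$\mu_{l+1}\le\frac{\mu_l+\mu_l^2}{1-\mu_l^2}=\frac{\mu_l}{1-\mu_l},$$
as in Herzet et al. (2013). By induction,
$$\mu_l\le\frac1{2k-1-l}\le\frac1{2(k-l)-1}.$$
The projection $P_A\tilde x_b$ lies in the span of the $k-l$ candidates indexed by $A\setminus S$. Apply (5) to these, with $m=k-l$. ∎

**Proposition 14.** For $k\geq2$ and every $\mu$ slightly above $1/(2k-1)$, there is a design with $2k$ columns and coherence $\mu$ on which both $k$-step procedures are pessimistic at some $\theta$.

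*Proof.* *The design.* Take two groups of unit columns, $A=\{a,a_2,\dots,a_k\}$ and $B=\{b,b_2,\dots,b_k\}$. Distinct columns in the same group have inner product $-\mu$. Across the groups,
$$\langle a,b\rangle=\langle a,b_i\rangle=\langle b,a_i\rangle=\mu,\qquad\langle a_i,b_j\rangle=0 .$$

At $\mu=1/(2k-1)$, this Gram matrix is irreducible and diagonally dominant. The dominance is strict in the rows of the $a_i$ and $b_i$, so the matrix is positive definite. It remains so for slightly larger $\mu$, which we also take to be below $1/k$. The columns therefore exist and form a basis of $\mathbb R^{2k}$.

For a small $\eta>0$, define $\theta$ by
$$\langle a,\theta\rangle=\langle b,\theta\rangle=1,\qquad\langle a_i,\theta\rangle=\langle b_i,\theta\rangle=1-\eta .$$
Near $\theta$, the first step selects $b$ if $\langle b-a,y\rangle>0$, and $a$ if this is negative.

*The later steps.* We claim that after selecting $a$, both procedures complete the group $A$. It is enough to check strict inequalities at $\eta=0$ and $y=\theta$.

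Let $S\subset A$ contain $a$, with $|S|=l\le k-1$. The Gram matrix of $S$ has smallest eigenvalue $1-(l-1)\mu$, with the all-ones vector as an eigenvector. Put $t=\mu/(1-(l-1)\mu)$, so that $0<t<1$. Projecting out $S$ gives the following values.

| Column | Inner product with the residual | Squared residual length |
|---|---|---|
| $a_i\notin S$ | $1+lt$ | $1-l\mu t$ |
| $b$ | $1-lt$ | $1-l\mu t$ |
| $b_j$ | $1-t$ | at least $1-\mu t\ge(1-t)^2$ |

With or without normalization, each remaining $a_i$ has a score above $1$ and beats $b$, while each $b_j$ has a score of at most $1$. This proves the claim. By symmetry, selecting $b$ leads to the group $B$.

*The credit.* Lemma 7 now applies, with $\nu=(b-a)/\|b-a\|$. At $\eta=0$,
$$\langle b,P_A\theta\rangle=\langle a,P_B\theta\rangle=\frac{k\mu}{1-(k-1)\mu}>1 ,$$
because $\mu>1/(2k-1)$. This persists for small $\eta>0$. Since $h=1$, both terms in (3) are negative. ∎

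Propositions 13 and 14 prove part (b).

### 5.5 Regression trees

With one feature, no condition on the design is needed. Concavity takes the place of incoherence.

**Proposition 15.** CART with one feature satisfies (4).

*Proof.* Order the observations by the feature. A candidate $x$ splits a current leaf, which is an interval of $m$ observations, after its $u$-th point.

Let $S(v)$ be the sum of the first $v$ responses in this leaf, after subtracting the mean of the leaf. Let $w(v)=\sqrt{v(m-v)/m}$. Up to sign, $\langle x,y\rangle=S(u)/w(u)$.

Let $h$ be the right side of (4). Every allowed split $v$ of the leaf is a candidate at this step, so $|S(v)|\le h\,w(v)$. The same inequality holds at $v=0$ and $v=m$.

The final tree divides the leaf into intervals, and its breakpoints are allowed splits of the leaf. Replacing $y$ by $P_Ly$ replaces $S$ by its linear interpolation $\tilde S$ between these breakpoints. Since $w$ is concave, $|\tilde S(u)|\le h\,w(u)$. This is (4). ∎

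**Proposition 16.** Place one observation in each cell of a $2\times3$ grid, and use the row and the column as the two features. CART of depth two, with minimum leaf size one, is pessimistic at
$$\theta=\begin{pmatrix}\sqrt2+4&\sqrt2-5&\sqrt2+1\\-\sqrt2&-\sqrt2+3&-\sqrt2-3\end{pmatrix},$$
and
$$\lim_{\sigma\to0}\sigma\,\mathrm{df}=-\frac{9}{8\sqrt{3\pi}} .$$

*Proof.* The root has three candidates:
$$x_-=\tfrac1{\sqrt6}\begin{pmatrix}1&1&1\\-1&-1&-1\end{pmatrix},\quad x_+=\tfrac1{\sqrt{12}}\begin{pmatrix}2&-1&-1\\2&-1&-1\end{pmatrix},\quad x_0=\tfrac1{\sqrt{12}}\begin{pmatrix}1&1&-2\\1&1&-2\end{pmatrix}.$$
Their inner products with $\theta$ are $\sqrt{12}$, $\sqrt{12}$ and $\sqrt3$. So $x_-$ and $x_+$ are tied, with $h=\sqrt{12}$.

Suppose the root selects $x_-$, which separates the rows. In the first row, the splits after columns one and two have scores $12/\sqrt6$ and $3/\sqrt6$. In the second row, they have scores $0$ and $9/\sqrt6$. The fit is therefore
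$$P_{L_-}\theta=\begin{pmatrix}\sqrt2+4&\sqrt2-2&\sqrt2-2\\-\sqrt2+\frac32&-\sqrt2+\frac32&-\sqrt2-3\end{pmatrix},$$
and $\langle x_+,P_{L_-}\theta\rangle=33/(2\sqrt{12})$.

Suppose instead that the root selects $x_+$, which separates the first column. That column can only be split by row. In the remaining $2\times2$ block, the row split has score $2\sqrt2-2$ and the column split has score $0$. Both children are split by row, so $x_-\in L_+$ and $\langle x_-,P_{L_+}\theta\rangle=h$.

All choices below the root are strict, so Lemma 7 applies. Since $\|x_+-x_-\|=\sqrt2$, formula (3) gives
$$\frac{12-33/2}{\sqrt{12}\,\sqrt2}=-\frac9{4\sqrt6}.$$
Dividing by $\sqrt{2\pi}$ gives the stated limit. ∎

Propositions 15 and 16 prove part (c).

### 5.6 The refitted lasso

**Proposition 17.** Part (d) of Theorem 5 holds.

*Proof.* Write $y=X\beta+r$, where $\beta$ is the lasso solution. For $s\in\{-1,0,1\}^p$, let $C_s$ be the set of $y$ that satisfy the following optimality conditions.

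- If $s_j\ne0$, then $s_j\beta_j\ge0$ and $\langle x_j,r\rangle=\lambda s_j$.
- If $s_j=0$, then $\beta_j=0$ and $|\langle x_j,r\rangle|\le\lambda$.

Since $X$ has full column rank, each $C_s$ is an invertible affine image of a product of half-lines, intervals and a subspace. These polyhedra tile $\mathbb R^n$. Each facet separates some $C_s$ with $s_j=0$ from the cell obtained by setting $s_j=\epsilon\in\{-1,1\}$. Every such triple $(s,j,\epsilon)$ gives a facet.

Let $A$ be the support of $s$. Put $\alpha=X_A^+x_j$ and $\tilde x=x_j-X_A\alpha$. On both cells,
$$\langle\tilde x,y\rangle=\|\tilde x\|^2\beta_j+\langle x_j,r\rangle-\lambda\langle\alpha,s_A\rangle .$$
So $\epsilon\langle\tilde x,y\rangle$ equals $\lambda(1-\epsilon\langle\alpha,s_A\rangle)$ on the facet, and is larger on the side where $j$ is active. The normal toward that side is $\epsilon\tilde x/\|\tilde x\|$. The jump is $\tilde x\langle\tilde x,y\rangle/\|\tilde x\|^2$. Hence
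$$c(y)=\frac{\lambda\,(1-\epsilon\langle\alpha,s_A\rangle)}{\|\tilde x\|}.$$

This is nonnegative for all choices of signs exactly when $\|\alpha\|_1\le1$. If that holds for every $A$ and $j$, apply Lemma 6. Otherwise apply Lemma 7 at a point in the relative interior of a facet with negative credit. ∎

This concludes the proof of Theorem 5.

## 6 Examples

### 6.1 Choosing a bandwidth

Take three distinct points on a line, and Gaussian kernels with two different bandwidths. Both kernel matrices are positive definite, with unit diagonal and positive entries.

Two such $3\times3$ matrices commute only if their off-diagonal entries are proportional. Here that would require the three pairwise distances to be equal, which is impossible on a line. By Theorem 5(a), every such design and every such pair of bandwidths admit penalties and a signal with negative excess optimism.

### 6.2 Choosing the number of neighbors

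Take the design points $0,1,3,7$, and count each point among its own neighbors. Tune $k$-nearest-neighbor regression by SURE over $k\in\{2,3,4\}$. Let
$$\theta=(1,0,1,z),\qquad z=-\frac{1+\sqrt{57}}7 ,$$
so that $7z^2+2z-8=0$.

Let $H_1$ use three neighbors and $H_2$ use two. Their residuals are
$$R_1\theta=\Big(\tfrac13,-\tfrac23,\tfrac13,\tfrac{2z-1}3\Big),\qquad R_2\theta=\Big(\tfrac12,-\tfrac12,\tfrac12,\tfrac{z-1}2\Big).$$
The equation for $z$ says that their squared norms agree. The common value is about $1.98$, while $k=4$ gives about $3.34$.

We have $D\theta=-\frac16\mathbf 1+\frac{z+2}6e_4$. Both residual operators annihilate $\mathbf 1$, and $R_1e_4=\frac23e_4$, $R_2e_4=\frac12e_4$. Therefore
$$\langle D\theta,M\theta\rangle=\frac{(z+2)(7z+1)}{216}<0 .$$
By Proposition 9, the excess optimism is negative for all small $\sigma$.

### 6.3 A tree fitted to a growing sample

Fix $\sigma$ and the regression function of Proposition 16. Place $m$ observations in each cell, so that $n=6m$. The tree depends only on the cell means, whose noise level is $\sigma/\sqrt m$. Its degrees of freedom equal those of the six-point problem at that noise level, so
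$$\mathrm{df}\sim-\frac{3}{8\sigma}\sqrt{\frac n{2\pi}}\qquad(n\to\infty).$$

The tree has four leaves. Yet its expected training error per observation exceeds its expected test error on the same design, by an amount asymptotic to $3\sigma/(4\sqrt{2\pi n})$.

## 7 Discussion

### 7.1 Why the recovery threshold appears

The number $1/(2k-1)$ is the classical coherence threshold for recovering a $k$-sparse signal (Tropp, 2004; Cai et al., 2010). Theorem 5(b) assumes nothing about sparsity, so the agreement deserves an explanation.

Both questions depend on the $\ell_1$ norm of the coefficients that predict an omitted column from the selected ones. In recovery, a norm above one allows a wrong column to be selected. Here, it allows the fit to overshoot along a column that lost a tie.

### 7.2 Comparison with earlier results

The jump formula in Lemma 6 is due, in substance, to Tibshirani (2015) and Mikkelsen and Hansen (2018). We take the term *credit* from Merrill et al. (2019), and share with them the practice of isolating one discontinuity and assigning its credit locally along the normal. They apply it to explain predictions, and do not consider degrees of freedom.

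Our main contributions are parts (a)–(c) of Theorem 5. Part (a) answers the question of Tibshirani and Rosset, and its positive half extends their result on shrinkage to all commuting families. The monotonicity argument in Proposition 8 is close in spirit to their treatment of soft-thresholding.

Part (d) is the nearest to known work. Mikkelsen and Hansen show that the search cost of the refitted lasso is $-\lambda\,\partial_\lambda\mathbb E|A|$. Conditions under which the active set is monotone in $\lambda$ appear in Efron et al. (2004) and Meinshausen and Yu (2009).

### 7.3 What the theorem does not cover

Our results assume a fixed design and Gaussian noise. The negative examples place the signal on a wall, and we make no claim about how often this occurs in practice. The negative half of part (a) chooses between two fixed smoothers, rather than between two whole ridge paths.

We have not determined the sign for the lasso tuned by SURE on a general design. We have also not determined it for forward stepwise regression at $\theta=0$ when the coherence is above the threshold.

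## 8 Summary

We expressed the cost of model search as the total credit of the jumps of the fit, and determined its sign one wall at a time. The cost is nonnegative for commuting smoothers, for greedy regression up to the recovery threshold, and for trees with one feature. Each of these conditions is sharp in the sense of Theorem 5. In particular, the excess optimism of an estimator tuned by SURE can be negative, even for kernel ridge regression and nearest neighbors.

## References

L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

T. Cai, L. Wang and G. Xu. Stable recovery of sparse signals and an oracle inequality. *IEEE Transactions on Information Theory*, 2010.

B. Efron. How biased is the apparent error rate of a prediction rule? *Journal of the American Statistical Association*, 1986.

B. Efron, T. Hastie, I. Johnstone and R. Tibshirani. Least angle regression. *Annals of Statistics*, 2004.

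N. R. Hansen and A. Sokol. Degrees of freedom for nonlinear least squares estimation. Preprint, 2014.

C. Herzet, C. Soussen, J. Idier and R. Gribonval. Exact recovery conditions for sparse representations with partial support information. *IEEE Transactions on Information Theory*, 2013.

L. Janson, W. Fithian and T. Hastie. Effective degrees of freedom: a flawed metaphor. *Biometrika*, 2015.

S. Kaufman and S. Rosset. When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. *Biometrika*, 2014.

N. Meinshausen and B. Yu. Lasso-type recovery of sparse representations for high-dimensional data. *Annals of Statistics*, 2009.

J. Merrill, G. Ward, S. Kamkar, J. Budzik and D. Merrill. Generalized Integrated Gradients: A practical method for explaining diverse ensembles. arXiv:1909.01869, 2019.

F. R. Mikkelsen and N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2018.

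C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

R. J. Tibshirani. Degrees of freedom and model search. *Statistica Sinica*, 2015.

R. J. Tibshirani and S. Rosset. Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *Journal of the American Statistical Association*, 2019.

J. Tropp. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 2004.
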